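# Coresets for Multiple $\ell_{p,q}$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strong coreset* for a regression problem is a weighted subset of the examples that preserves the loss of every model up to a factor $1\pm\varepsilon$. For $\ell_p$ regression with $d$ features and $p>2$, Woodruff and Yasuda showed that allowing arbitrarily many responses raises the coreset size from $\tilde O(\varepsilon^{-2}d^{p/2})$ to $\tilde\Theta(\varepsilon^{-p}d^{p/2})$. Their loss uses the exponent $p$ twice, once across responses and once across examples. We separate the two roles by studying the sum of $p$-th powers of the $\ell_q$ norms of the residuals. For all $1\le p,q<\infty$ and any number of responses, we construct strong coresets of size $\tilde O(\varepsilon^{-2}d^{\max\{1,p/2\}})$ if $q\le2$, and of size
$$\tilde O\big(\varepsilon^{-2}d^{p/2}+\varepsilon^{-q}d^{q/2}+\varepsilon^{-q}d^{(p+q-q^2)/2}\big)$$
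if $q>2$. These bounds are optimal up to logarithmic factors, except possibly for the term $\varepsilon^{-2}d^{p/2}$ when $p$ is an even integer. Thus the exponent of $\varepsilon$ is decided by the norm on the responses alone, and there is a phase transition at $p=q^2$.

The method also improves the bound for the entrywise $\ell_p$ loss with $p>2$. With $m$ responses, $\tilde O(\varepsilon^{-2}(d^{p/2}+dm^{1-2/p}))$ rows suffice, so the first $d^{p/2}$ responses are free. We show that the growth rate $m^{1-2/p}$ is optimal.

## 1 Introduction

In multiple regression we are given a design matrix $A\in\mathbb R^{n\times d}$ and a matrix $B\in\mathbb R^{n\times m}$ of $m$ responses, and we look for $X\in\mathbb R^{d\times m}$ that makes $AX-B$ small. We measure a matrix $Y$ with rows $y_i$ by the mixed norm
$$\|Y\|_{p,q}=\Big(\sum_{i}\|y_i\|_q^p\Big)^{1/p}.$$
Our aim is to replace the $n$ examples by a few weighted ones.

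**Definition 1.1 (Strong coreset).** A diagonal matrix $S\in\mathbb R^{n\times n}$ is a *strong coreset* if $\|S(AX-B)\|_{p,q}^p=(1\pm\varepsilon)\|AX-B\|_{p,q}^p$ for all $X\in\mathbb R^{d\times m}$. Its *size* is $\operatorname{nnz}(S)$.

**Definition 1.2 (Sampling matrix).** Draw $N$ independent indices from a distribution $\pi$ on $[n]$. The resulting *sampling matrix* is the diagonal matrix $S$ in which each draw of $i$ adds $1/(N\pi_i)$ to $S_{ii}^p$.

For one response, $q$ plays no role, and sampling by $\ell_p$ Lewis weights gives size $\tilde O(\varepsilon^{-2}d^{\max\{1,p/2\}})$ [BLM89, LT91, CP15]. Li [Li26] showed that this is nearly optimal when $p$ is not an even integer and $d\gtrsim\log(1/\varepsilon)$. For many responses and the entrywise norm $q=p$, Woodruff and Yasuda [WY24] obtained the nearly optimal sizes
$$\operatorname{nnz}(S)=\begin{cases}\tilde O(\varepsilon^{-2}d)&p\le2,\\ \tilde O(\varepsilon^{-p}d^{p/2})&p>2.\end{cases}$$
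These sizes are *dimension-free*, meaning independent of $m$.

### 1.1 Multiple $\ell_{p,q}$ regression

The two exponents express different modelling choices. The inner exponent $q$ says how far a prediction is from its target, and the outer exponent $p$ says how much a badly predicted example matters. The entrywise bound does not reveal which of them is responsible for $\varepsilon^{-p}$, or for $d^{p/2}$. This suggests the following question.

> Do dimension-free strong coresets exist for every pair $(p,q)$, and what does each exponent cost?

#### 1.1.1 Known cases

If $p\le q\le2$ or $q=2$, then $\ell_q$ embeds linearly into $L_p$, which reduces the problem to the entrywise one. This is how [WY24] treat Euclidean norms. For $q=2<p$ the reduction gives $\varepsilon^{-p}$. The better bound $\tilde O(\varepsilon^{-2}d^{p/2})$ follows from the subspace approximation coresets of Lin, Mirrokni and Woodruff [LMW26], who sharpened [WY25]: apply their result to the rows of $[RA,\ B]$ and let $R\to\infty$.

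For the remaining pairs, we know of dimension-free bounds only when $A$ is the all-ones vector and $q<2$, from the clustering coresets of Huang and Vishnoi [HV20]. General sparsifiers for sums of norms [JLLS23] have size growing with the number $dm$ of variables.

#### 1.1.2 Challenges for $p\ne q$

The proof in [WY24] bounds the sampling error of each column and adds up the results. When $p\neq q$ the loss is not a sum over columns. Outside the cases above, no linear embedding makes it one.

The quantity $\|y_i-b_i\|_q^q$ is still a sum over columns, so one might try to remove the outer power $p/q$ by a contraction inequality. But $h\mapsto h^{p/q}$ has unbounded slope, near infinity if $p>q$ and near zero if $p<q$. Moreover, the rows on which the slope is large change with $X$.

### 1.2 Strong coresets for multiple $\ell_{p,q}$ regression

Our main result covers all finite $p$ and $q$.

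**Theorem 1.3.** Fix $1\le p,q<\infty$. There is a polynomial-time algorithm that, given $A$, $B$ and $\varepsilon$, outputs with probability $9/10$ a strong coreset with
$$\operatorname{nnz}(S)=\begin{cases}
\tilde O(\varepsilon^{-2}d^{\max\{1,p/2\}})&q\le2,\\
\tilde O(\varepsilon^{-q}d^{q/2})&q>2,\ \ p\le q,\\
\tilde O(\varepsilon^{-2}d^{p/2}+\varepsilon^{-q}d^{q/2})&q>2,\ \ q<p\le q^2,\\
\tilde O(\varepsilon^{-2}d^{p/2}+\varepsilon^{-q}d^{(p+q-q^2)/2})&q>2,\ \ p>q^2.
\end{cases}$$
Here $\tilde O$ hides powers of $\log(d/\varepsilon)$. Unless $p$ is an even integer larger than $\max\{2,q\}$, the bound is optimal up to such factors for every $d$ and all sufficiently small $\varepsilon$.

In the excluded case the $\varepsilon^{-q}$ terms are still necessary, but we make no claim about the term $\varepsilon^{-2}d^{p/2}$. The lower bounds, stated in Section 4, hold for arbitrary weighted subsets.

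The sampling rule is that of [WY24], Lewis weights plus residual mass, with the residual now measured in $\ell_q$. The new part is the analysis.

#### 1.2.1 Short descriptions of a query

We show that the vector of row norms of $AX-B$ on the sample can be approximated from about $M$ bits, with an error that decays at the right rate in $M$.

Regard $\|y_i-b_i\|_q^q$ as an expectation over a random column. We could describe a few columns accurately or many columns coarsely, and we do both. For every $k$ we sample $M/2^k$ columns, spend about $2^k$ bits on each, and use them to estimate the difference between two consecutive accuracies. This applies multilevel Monte Carlo [Hei01, Gil08] inside Maurey's empirical method [Pis81]. Medians of means [NY83] turn second moment bounds into guarantees for all rows at once, after which the outer power can be applied row by row.

Naming a column would cost $\log m$ bits. We avoid this cost by comparing the law of the sampled column of $B$ with a fixed distribution.

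When $p<q$, rows with small residual need extra accuracy. We obtain it by first moving to a center that fits every row almost as well as $X$ does. Recentering plays a similar role in terminal embeddings [NN19], and our center is found by a greedy procedure in the style of [BC03].

#### 1.2.2 The threshold $p=q^2$

Let $2<q\le p$. Normalize the $N$ sampled rows so that their average cost, and each $\|b_i\|_q$, is at most about $1$. Residual norms are then $O(\sqrt d)$. Only $O(N/L^p)$ rows have residual norm about $L$, so on these rows we can afford descriptions of $M=N/L^p$ bits.

With $M$ bits, the interaction between $AX$ and $B$ leaves an error $\sqrt d\,M^{-1/q}$ in the $q$-th power of the residual norm. Relative to $L^q$, this is
$$\big(d^{q/2}L^{p-q^2}/N\big)^{1/q}.$$
The worst level therefore jumps from $L=1$ to $L=\sqrt d$ as $p$ crosses $q^2$. Our two lower bound instances realize these two levels.

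### 1.3 Applications: entrywise regression with few responses

For $p=q>2$, the $\Omega(\varepsilon^{-p}d^{p/2})$ lower bound of [WY24] uses $\varepsilon^{-p}d^{p/2}$ responses. At the other end, a subspace embedding for $[A,\ B]$ has size $\tilde O(\varepsilon^{-2}(d+m)^{p/2})$, which matches the single-response bound only for $m=\tilde O(d)$. Our analysis describes the transition.

**Theorem 1.4.** Fix $p=q>2$. Every instance with $m$ responses has a strong coreset of size
$$\tilde O\Big(\min\Big\{\frac{d^{p/2}+d\,m^{1-2/p}}{\varepsilon^2},\ \frac{d^{p/2}}{\varepsilon^p}\Big\}\Big).$$
For sufficiently small $\varepsilon$, this is optimal up to logarithmic factors whenever $m\ge\max\{d^{p/2},\varepsilon^{-p}\}$. If $p$ is not an even integer and $d\ge\varepsilon^{-2}$, it is optimal up to logarithmic factors for every $m$.

### 1.4 Applications: power means in $\ell_q$

When $A$ is the all-ones vector, the objective is the power mean $\sum_i\|x-b_i\|_q^p$. Theorem 1.3 gives strong coresets of size $\tilde O(\varepsilon^{-\max\{2,q\}})$ for every $p$. This extends the Euclidean $\tilde O(\varepsilon^{-2})$ bound of [CSS21].

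### 1.5 Open directions

Two ranges of the strong coreset problem are left unresolved here.

**Question 1.5.** What is the optimal size when $p>\max\{2,q\}$ is even? What is it when $p=q>2$ and $d^{p/2}<m<\varepsilon^{-p}$?

For the entrywise loss with $p>1$, preserving only the minimizer saves a factor $1/\varepsilon$ [WY24].

**Question 1.6.** Is there a similar saving for mixed norms, and does the threshold $p=q^2$ persist?

## 2 Preliminaries

Constants in $O(\cdot)$ and $\lesssim$ may depend on $p$ and $q$. When a sample size $N\ge4$ is present, $\tilde O(\cdot)$ and $\lessapprox$ also hide powers of $\log N$, and $\operatorname{avg}_i$ means $\frac1N\sum_{i=1}^N$. We write $a_i,b_i$ for the rows of $A,B$, viewed as column vectors, and $x_j$ for the columns of $X$. Throughout,
$$r=\min\{p,2\},\qquad \alpha=p/r=\max\{1,p/2\},\qquad \kappa=\max\{q,\ p+q-q^2\}.$$

### 2.1 $\ell_p$ Lewis weights

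**Theorem 2.1 ([Lew78, CP15]).** Let $A$ have rank $d$. After a change of basis in $\mathbb R^d$, the *Lewis weights* $w_i=\|a_i\|_2^p$ satisfy $\sum_{i:a_i\ne0}w_i^{1-2/p}a_ia_i^\top=I$ and $\sum_iw_i=d$. Moreover $|a_i^\top x|^p\le d^{\alpha-1}w_i\|Ax\|_p^p$ for all $x$.

Taking $x=Xz$, where $z$ is a norming functional of $X^\top a_i$, gives
$$\|X^\top a_i\|_q^p\le d^{\alpha-1}w_i\|AX\|_{p,q}^p.\tag{1}$$

### 2.2 Standard tools

**Fact 2.2 (Matrix Chernoff [Tro12]).** Let $Q_0\succeq0$ be fixed and let $Q_1,\dots,Q_n\succeq0$ be independent random $d\times d$ matrices. Suppose $Q=Q_0+\sum_{k\ge1}\mathbb EQ_k\succ0$ and $Q_k\preceq\tau Q$ for $k\ge1$. Then $\frac12Q\preceq\sum_{k\ge0}Q_k\preceq2Q$ except with probability $2de^{-1/(8\tau)}$.

**Fact 2.3 (Talagrand's inequality [Bou02]).** Consider a separable class of functions with values in $[0,U]$ and means $O(1)$. Let $\Delta$ be the supremum over the class of the absolute difference between the mean and the average of $N$ independent samples. With probability $1-\delta$,
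$$\Delta\lesssim\mathbb E\Delta+\sqrt{U\log(1/\delta)/N}+U\log(1/\delta)/N.$$

**Fact 2.4 (Dual Sudakov inequality [LT91]).** If $A$ has $N$ rows of Euclidean norm at most $1$, then $\{Ax:\|x\|_2\le1\}$ has a $t$-net in $\ell_\infty$ of size $\exp(O(t^{-2}\log N))$.

**Fact 2.5 (Embeddings [BDK66, FLM77]).** If $p\le q\le2$ or $q=2$, then $\ell_q^m$ embeds linearly into some $\ell_p^{m'}$ with distortion arbitrarily close to $1$. For $p>2$, a constant-distortion linear embedding of $\ell_2^d$ into $\ell_p^n$ requires $n\gtrsim d^{p/2}$.

## 3 Strong coresets

We may assume that $A$ has rank $d$.

**Theorem 3.1.** Let $\varepsilon,\delta\in(0,1/2)$. Let $\hat B=B-A\hat X$ satisfy $\|\hat B\|_{p,q}\le2\min_X\|AX-B\|_{p,q}$, and let $\pi$ be a distribution with
$$\pi_i\ge\tfrac14\max\big\{w_i/d,\ \|\hat b_i\|_q^p/\|\hat B\|_{p,q}^p\big\},$$
where $0/0=0$. Put
$$\Phi=\begin{cases}\varepsilon^{-2}d^\alpha&q\le2,\\ \varepsilon^{-2}d^\alpha+\varepsilon^{-q}d^{\kappa/2}&q>2.\end{cases}$$
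If $p=q>2$, we may instead put $\Phi=\varepsilon^{-2}(d^{p/2}+dm^{1-2/p})$. There is $C=C(p,q)$ such that for
$$N\ge C\Phi\log^C\Phi+C\varepsilon^{-2}d^\alpha\log(1/\delta),$$
the sampling matrix of Definition 1.2 is a strong coreset with probability $1-\delta$.

Such a $\pi$ can be computed in polynomial time, by convex programming for $\hat X$ and by [CP15] for the weights. Theorem 3.1 therefore gives the upper bounds in Theorems 1.3 and 1.4. Its main ingredient is the following estimate, proved in Appendices A and B.

**Theorem 3.2.** Let $A\in\mathbb R^{N\times d}$ have rank $d$ and leverage scores $a_i^\top(A^\top A)^{-1}a_i\le D/N$, where $N\ge\max\{4,D^\alpha\}$. Let $\|b_i\|_q\le1$ for all $i$. For independent uniform signs $\sigma_i$,
$$\mathbb E_\sigma\sup_{\|AX\|_{p,q}^p\le N,\ \theta\in[0,1]}\Big|\operatorname{avg}_i\sigma_i\|X^\top a_i-\theta b_i\|_q^p\Big|\lessapprox\eta,$$
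where
$$\eta=\begin{cases}(D^\alpha/N)^{1/2}&q\le2,\\ (D^\alpha/N)^{1/2}+(D^{\kappa/2}/N)^{1/q}&q>2.\end{cases}$$
If $p=q>2$, the bound also holds with $\eta=((D^{p/2}+Dm^{1-2/p})/N)^{1/2}$.

*Proof of Theorem 3.1.* Translate and scale so that $B=\hat B$ and $\|B\|_{p,q}\in\{0,1\}$, and use the basis of Theorem 2.1. Every $X$ satisfies $\max\{\|AX\|_{p,q},\|B\|_{p,q}\}\le3\|AX-B\|_{p,q}$. By homogeneity it suffices to show that
$$\Delta:=\sup_{\|AX\|_{p,q}\le1,\ \theta\in[0,1]}\Big|\|S(AX-\theta B)\|_{p,q}^p-\|AX-\theta B\|_{p,q}^p\Big|\le3^{-p}\varepsilon .$$

Represent a draw of $i$ by the row $\pi_i^{-1/p}(a_i,b_i)$. Its first part has Euclidean norm at most $(4d)^{1/p}$, and its second part has $\ell_q$ norm at most $4$. By (1), its cost is $O(d^\alpha)$ for every $(X,\theta)$ in the supremum.

To control leverage scores we append auxiliary rows, as in [CP15]. Draw $N$ further indices with probabilities $w_i/d$, and represent them by $((d/w_i)^{1/p}a_i,0)$. These rows obey the same bounds. Let $\Delta'$ be the analogue of $\Delta$ for this second sample, with $B=0$.

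The first part of an auxiliary row has second moment matrix $d^{2/p-1}I$ and squared norm $d^{2/p}$. By Fact 2.2, except with probability $2de^{-N/(8d)}$, the sum of the outer products of these parts is at least $\frac N2d^{2/p-1}I$. On this event, the design matrix formed by all $2N$ rows has leverage scores at most $32d/N$.

Let $\mathcal R$ be the Rademacher average of the costs of the $2N$ rows, with the supremum taken over the same $(X,\theta)$ as in $\Delta$. The average cost of $(X,0)$ on these rows is at most $1+\Delta+\Delta'$. On the event above, divide $X$ and the responses by $4(1+\Delta+\Delta')^{1/p}$ and apply Theorem 3.2 with $D=64d$. This gives $\mathcal R\lessapprox\eta(1+\Delta+\Delta')$. Off the event, $\mathcal R\lesssim d^\alpha$.

Deleting terms does not increase the expected supremum of a Rademacher sum. Symmetrization of both samples therefore gives
$$\mathbb E(\Delta+\Delta')\le8\,\mathbb E\mathcal R\lessapprox\eta\big(1+\mathbb E(\Delta+\Delta')\big)+d^{\alpha+1}e^{-N/(8d)}.$$
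The left side is finite, and $\eta\lesssim\varepsilon(\Phi/N)^{1/\max\{2,q\}}$. For $C$ large enough we can rearrange and make $\mathbb E\Delta$ any desired constant fraction of $\varepsilon$. Fact 2.3 with $U=O(d^\alpha)$ finishes the proof. ∎

## 4 Lower bounds

The next two theorems are proved in Appendix C. They hold for all $d$ and all $\varepsilon$ below a constant depending on $p$ and $q$.

**Theorem 4.1.** Let $p\ge1$, $q\ge2$ and $m\ge\max\{d^{q/2},\varepsilon^{-q}\}$. There is an instance with $m$ responses on which every strong coreset has size
$$\Omega\big(\min\{\varepsilon^{-2}dm^{1-2/q},\ \varepsilon^{-q}d^{q/2}\}\big).$$

**Theorem 4.2.** Let $q\ge2$ and $p\ge q^2$. There is an instance on which every strong coreset has size $\Omega(\varepsilon^{-q}d^{(p+q-q^2)/2})$.

For the single-response term we use Li's theorem.

**Theorem 4.3 ([Li26, Theorem 1.2]).** Let $p$ not be an even integer, let $\varepsilon$ be sufficiently small, and let $d\gtrsim\log(1/\varepsilon)$. There is $A\in\mathbb R^{n\times d}$ such that every matrix $G$ with $\|GAx\|_p=(1\pm\varepsilon)\|Ax\|_p$ for all $x$ has $\Omega(\varepsilon^{-2}d^\alpha/\log^{O(1)}(1/\varepsilon))$ rows.

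*Proof of optimality in Theorems 1.3 and 1.4.* Theorem 4.1 with large $m$, and Theorem 4.2, give the $\varepsilon^{-q}$ terms.

Embedding the Euclidean instance of Theorem 4.1 into $\ell_q$ by Fact 2.5 gives $\Omega(\varepsilon^{-2}d)$ for all $p$ and $q$. This settles $p\le\max\{2,q\}$. It also gives the term $\varepsilon^{-2}d^{p/2}$, up to logarithms, when $d\lesssim\log(1/\varepsilon)$. For larger $d$ and $p$ not even, that term follows from Theorem 4.3.

The first optimality claim in Theorem 1.4 is Theorem 4.1. If $d\ge\varepsilon^{-2}$, that claim covers all $m\ge d^{p/2}$, and Theorem 4.3 covers smaller $m$. ∎

## A Multilevel sampling of columns

We consider a family of *queries*, and call an object *fixed* if it does not depend on the query.

**Definition A.1.** An object with a given property can be *guessed at cost $H$* if there is a fixed, finitely supported distribution such that, for every query, a draw has the property with probability at least $e^{-H}$. The property may depend on the query.

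A random vector $Z$, whose law depends on the query, is *$H$-dominated* if there is a fixed, finitely supported distribution $\mathcal P$ with $\Pr[Z=z]\le e^H\mathcal P(z)$ for all $z$.

Selecting from a fixed list costs the logarithm of its length. Costs of successive guesses add, and a later guess may treat the earlier ones as fixed.

Guessing gives nets. Suppose each point of a set can be guessed to within distance $u$ at cost $H$. A subset with pairwise distances greater than $2u$ has disjoint $u$-balls, each of probability at least $e^{-H}$. A maximal such subset is therefore a $2u$-net with at most $e^H$ points.

### A.1 Guessing a mean

**Lemma A.2.** Let $Z\in\mathbb R^N$ be $H$-dominated, with $H\ge1$, and let $M\ge1$ be an integer. At cost $O(HM\log N)$ we can guess $\hat z$ with
$$|\hat z_i-\mathbb EZ_i|\le2\sqrt{\mathbb EZ_i^2/M}\qquad\text{for all }i.$$
If $Z$ takes values in a fixed set of size $e^H$, then such a $\hat z$ exists in a fixed list of size $\exp(O(HM\log N))$.

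*Proof.* Let $R=O(\log N)$ be an odd integer with $R\ge8\ln(2N)$. Take the coordinatewise median of $R$ independent averages, each of $M$ independent copies of $Z$.

By Chebyshev's inequality, an average violates the $i$-th bound with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\le1/(2N)$. So all bounds hold with probability at least $1/2$, which proves the last claim. If the $MR$ vectors are drawn from $\mathcal P$ instead, the probability is at least $\frac12e^{-HMR}$. ∎

### A.2 A random column

For the rest of this section, $B\in\mathbb R^{N\times m}$ is fixed and $\|b_i\|_q\le1$. Each query determines a matrix $Y\in\mathbb R^{N\times m}$ with rows $y_i$, and numbers $\rho_j\ge0$ with $\sum_j\rho_j^q\le1$.

**Lemma A.3.** There are $\mu_j\ge\max\{\rho_j^q/2,\,1/(4m)\}$ with $\sum_j\mu_j\le1$, and a random pair $(u,v)$ of vectors in $\mathbb R^N$, with the following properties. The vector $u$ equals $\mu_j^{-1/q}Ye_j$ with probability $\mu_j$, and $0$ with the remaining probability. The vector $v$ is $O(\log N)$-dominated. For all $i$,
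$$\mathbb E|u_i|^q=\|y_i\|_q^q,\qquad\mathbb E|v_i|^q\le\|b_i\|_q^q,\qquad|v_i|^q\le4m\|b_i\|_q^q,$$
and
$$\|y_i-b_i\|_q^q=\|b_i\|_q^q+\mathbb E\big[|u_i-v_i|^q-|v_i|^q\big]\pm O\big((1+\|y_i\|_q)^{q-1}/N\big).\tag{2}$$

*Proof.* Put
$$\nu_j=\frac1{2m}+\frac{\|Be_j\|_q^q}{2N},\qquad n_j=1+\lfloor\rho_j^q/\nu_j\rfloor,\qquad\mu_j=\frac{n_j\nu_j}2 .$$
The $\nu_j$ are fixed and sum to at most $1$, so the $\mu_j$ are as required.

Let $n^*=\lceil4N^{q+1}\rceil$, and obtain $B'$ from $B$ by zeroing the columns with $n_j>n^*$. These columns have total $\nu$-mass at most $2/n^*$, so $\|b_i-b_i'\|_q\le1/N$. When column $j$ is chosen, let $v=\mu_j^{-1/q}B'e_j$. When none is chosen, let $v=0$. The moment and pointwise bounds are immediate. The expectation in (2) equals $\|y_i-b_i'\|_q^q-\|b_i'\|_q^q$, which gives (2).

Let $\mathcal P$ output $0$ with probability $1/2$. Otherwise it picks $j$ with probability proportional to $\nu_j$, picks $k\in[n^*]$ uniformly, and outputs $(k\nu_j/2)^{-1/q}Be_j$. The law of $v$ is at most $(n^*)^2\mathcal P$. ∎

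### A.3 Combining the accuracies

**Lemma A.4.** Let $(u,v)$ be as in Lemma A.3, and let $M=2^K\le N$. Let $\phi_1,\dots,\phi_N:\mathbb R^2\to\mathbb R$ be fixed, with $\phi_i(0,\cdot)=0$. Suppose that $u$ and the query determine vectors $u^{(0)}=0,u^{(1)},\dots,u^{(K)}$, where $u^{(k)}$ lies in a fixed list of size $\exp(\tilde O(2^k))$ and
$$\mathbb E\big|\phi_i(u_i,v_i)-\phi_i(u^{(k)}_i,v_i)\big|^2\le2^{-k}V_i\qquad(0\le k\le K).$$
The numbers $V_i$ may depend on the query. Then at cost $\tilde O(M)$ we can guess $\hat z$ with $|\hat z_i-\mathbb E\phi_i(u_i,v_i)|\lessapprox\sqrt{V_i/M}$ for all $i$.

*Proof.* For $1\le k\le K$, let $Z^{(k)}_i=\phi_i(u_i^{(k)},v_i)-\phi_i(u_i^{(k-1)},v_i)$. The vector $Z^{(k)}$ is a fixed function of $(v,u^{(k)},u^{(k-1)})$. Using uniform distributions on the two lists, we see that it is $\tilde O(2^k)$-dominated. Also $\mathbb E(Z_i^{(k)})^2\le6\cdot2^{-k}V_i$.

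Lemma A.2 with $M/2^k$ samples guesses $\mathbb EZ^{(k)}$ at cost $\tilde O(M)$, with errors $O(\sqrt{V_i/M})$. Add the $K$ guesses. The sum of the means is $\mathbb E\phi_i(u_i^{(K)},v_i)$, which is within $\sqrt{V_i/M}$ of $\mathbb E\phi_i(u_i,v_i)$. ∎

## B Rademacher process bounds

We now prove Theorem 3.2. Throughout, $M\le N$ is a power of two. We use the mean value bound
$$\big||s-v|^q-|t-v|^q\big|\le q|s-t|\big(\max\{|s|,|t|\}+|v|\big)^{q-1}.\tag{3}$$

### B.1 Estimates for $q\ge2$

Put $\beta=M^{-1/q}$ and $\beta_m=\min\{m,M\}^{1/2-1/q}M^{-1/2}$. Then $\beta_m\le\beta$.

**Lemma B.1.** Let $q\ge2$, and fix $N$ rows with $\|a_i\|_2\le1$ and $\|b_i\|_q\le1$. Let the queries be the matrices $X$ with $\Psi(X):=\sum_j\|x_j\|_2^q\le1$. Write $y_i=X^\top a_i$ and $f_i=\|y_i-b_i\|_q$. At cost $\tilde O(M)$ we can guess nonnegative vectors $\hat h$ and $\hat f$ such that, for all $i$,

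(a) $|\hat h_i-f_i^q|\lessapprox M^{-1}+M^{-1/2}\|y_i\|_q^{q/2}+\beta_m\|b_i\|_q^{q-1}$;

(b) $|\hat f_i-f_i|\lessapprox\beta$.

*Proof of (a).* Note that $\|y_i\|_q^q\le\Psi(X)\le1$. Apply Lemma A.3 with $Y=AX$ and $\rho_j=\|x_j\|_2$. Then $u=Ax$ for some $\|x\|_2\le2$, so $|u_i|\le2$.

By Fact 2.4, $u$ is within $2^{-k/2}$ in $\ell_\infty$ of a member of a fixed list of size $\exp(\tilde O(2^k))$. Move every entry of that member toward zero by $2^{-k/2}$, stopping at zero. The result $u^{(k)}$ satisfies
$$|u_i^{(k)}|\le|u_i|,\qquad|u_i^{(k)}-u_i|\le2\cdot2^{-k/2}.$$
These bounds also hold for $u^{(0)}=0$.

Define
$$\phi_i(s,t)=\big(|s-t|^q-|t|^q\big)\,\mathbf 1\big[|t|^q\le4M\|b_i\|_q^q\big].$$
If $M\ge m$, the indicator at $t=v_i$ is always $1$. If $M<m$, it vanishes with probability at most $1/(4M)$. By (3) and Hölder's inequality, the indicator then changes the expectation in (2) by $O(M^{-1}+M^{-1/q}\|b_i\|_q^{q-1})$. This is within the bound in (a), since $\beta_m=M^{-1/q}$ in this case.

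When the indicator is $1$, we have $|v_i|^q\le4\min\{m,M\}\|b_i\|_q^q$. Also $|u_i|^{2q-2}\lesssim|u_i|^q$. So by (3), the hypothesis of Lemma A.4 holds with
$$V_i\lesssim\|y_i\|_q^q+\min\{m,M\}^{1-2/q}\|b_i\|_q^{2q-2}.$$
Take $\hat h_i=\max\{0,\|b_i\|_q^q+\hat z_i\}$. The error term in (2) is $O(1/N)\le O(1/M)$. ∎

*Proof of (b).* Let $R_i$ be $f_i$ rounded up to a multiple of $\beta$. Start with no constraints and $X_0=0$. While some $i$ has $\|X_t^\top a_i-b_i\|_q>R_i+\beta$, add the convex constraint $\|W^\top a_i-b_i\|_q\le R_i$. Then let $X_{t+1}$ be the unique minimizer of $\Psi(W)$ under all constraints so far. The query $X$ is always feasible, so $\Psi(X_t)\le1$.

For $q\ge2$, the parallelogram law and convexity give Clarkson's inequality
$$\Psi\Big(\frac{W+W'}2\Big)+\Psi\Big(\frac{W-W'}2\Big)\le\frac{\Psi(W)+\Psi(W')}2 .$$
The midpoint of $X_t$ and $X_{t+1}$ is feasible at step $t$. Also $\Psi(X_{t+1}-X_t)\ge\|(X_{t+1}-X_t)^\top a_i\|_q^q\ge\beta^q$. Hence $\Psi(X_{t+1})\ge\Psi(X_t)+2^{1-q}/M$, and the process stops after $O(M)$ steps.

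The final matrix $X^\circ$ is determined by the selected pairs $(i,R_i)$. Since $f_i\le2$, it can be guessed at cost $O(M\log N)$.

Apply (a) to the query $(X-X^\circ)/2$ and the responses $(B-AX^\circ)/2$. These satisfy the hypotheses of the lemma, and their residual norms are $f_i/2$. The $i$-th rows of $A(X-X^\circ)$ and of $B-AX^\circ$ both have norm $O(f_i+\beta)$. After rescaling we obtain
$$|\hat h_i-f_i^q|\lessapprox\beta(f_i+\beta)^{q-1}.$$
Set $\hat f_i=\hat h_i^{1/q}$. If $f_i\ge\beta$, use $|\hat f_i-f_i|\le|\hat h_i-f_i^q|/f_i^{q-1}$. Otherwise use $|\hat f_i-f_i|\le|\hat h_i-f_i^q|^{1/q}$. ∎

### B.2 Normalization

From now on we work under the hypotheses of Theorem 3.2. We make three reductions.

First, suppose $p<q<2$. For every $\tau>0$, Fact 2.5 gives a linear map $J$ with $(1-\tau)\|z\|_q^p\le\|Jz\|_p^p\le\|z\|_q^p$. Applying $J$ to the rows of $X$ and $B$ changes the process by $O(\tau)$. Our bound for $q=p<2$ does not depend on $m$, so we may let $\tau\to0$. Thus we assume that **$q\ge2$ or $p\ge q$**.

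Second, rounding $\theta$ to a multiple of $1/N$ changes the process by $O(1/N)$. We restrict to such $\theta$. Every guess below begins by guessing $\theta$ at cost $O(\log N)$, after which we write $B$ for $\theta B$.

Third, we change basis so that $\operatorname{avg}_ia_ia_i^\top=I$. Then $\|a_i\|_2^2\le D$, and $\Pi=AA^\top/N$ is the projection onto the column space of $A$. The symmetric nonnegative matrix $P_{il}=(N/D)\Pi_{il}^2$ has row sums at most $1$.

For a query $X$, let $Y=AX$ and define
$$f_i=\|y_i-b_i\|_q,\qquad F_i=\max\{1,\|y_i\|_q\},\qquad\bar F_i^p=F_i^p+\sum_lP_{il}F_l^p .$$
Then
$$f_i\le2F_i,\qquad\operatorname{avg}_iF_i^p\le2,\qquad\operatorname{avg}_i\bar F_i^p\le4,\qquad F_i\le D^{1/r}.\tag{4}$$
For the last bound, every $z=Ax$ satisfies $\|z\|_\infty^2\le D\operatorname{avg}_lz_l^2\le D\|z\|_\infty^{2-r}\operatorname{avg}_l|z_l|^r$. Apply this to $z=Yh$, where $h$ is a norming functional of $y_i$.

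A *level* is a power of two $L$ with $1\le L<4D^{1/r}$.

### B.3 Estimates for $q<2$

**Lemma B.2.** Let $q<2$ and $p\ge q$, and fix a level $L$. At cost $\tilde O(M)$ we can guess $\hat h\ge0$ with
$$|\hat h_i-f_i^q|\lessapprox\sqrt{DL^{q-r}/M}\,\max\{L,\bar F_i\}^{q/2}\qquad\text{for all }i.$$

*Proof.* Here $q\le r\le2$. Apply Lemma A.3 with $\rho_j^q=\frac12\operatorname{avg}_lF_l^{r-q}|Y_{lj}|^q$. These numbers sum to at most $1$ by (4). With $T_l=4NF_l^{q-r}$, we have $1\le T_l\le4N$, and every outcome $u$ satisfies
$$\sum_l|u_l|^q/T_l\le1,\qquad u=\sum_lu_l\,\Pi e_l .$$

*Approximating one outcome.* For $u_l\ne0$, let
$$\zeta_l=\big\lceil2\min\{N|u_l|,\ T_l|u_l|^{1-q}\}\big\rceil .$$
Since $|u_l|\le T_l^{1/q}$, we have $T_l|u_l|^{1-q}\ge1$. Hence $\zeta_l\le3T_l|u_l|^{1-q}$. Also $\zeta_l\le8N^2$ and
$$\sum_l\frac{|u_l|}{\zeta_l}\le\frac12\sum_l\Big(\frac1N+\frac{|u_l|^q}{T_l}\Big)\le1.$$

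Consider the random vector that equals $\operatorname{sign}(u_l)\zeta_l\Pi e_l$ with probability $|u_l|/\zeta_l$, and $0$ otherwise. It has mean $u$ and takes values in a fixed set of size $N^{O(1)}$. Its $i$-th coordinate has second moment at most $12DW_i$, where
$$W_i=\sum_lP_{il}F_l^{q-r}|u_l|^{2-q}.$$
Define $\bar u_i\ge0$ and $\lambda_k>0$ by $W_i=L^{q-r}\bar u_i^{2-q}$ and $\lambda_k^q=DL^{q-r}2^{-k}$. For $k\ge1$, Lemma A.2 gives $\tilde u$ in a fixed list of size $\exp(\tilde O(2^k))$ with
$$|\tilde u_i-u_i|\le7\lambda_k^{q/2}\bar u_i^{1-q/2}.\tag{5}$$

*Thresholding.* Obtain $u^{(k)}$ from $\tilde u$ by zeroing the entries of absolute value at most $14\lambda_k$. The threshold is fixed, so $u^{(k)}$ also lies in a fixed list of that size. With $U_i=|u_i|+|v_i|+\bar u_i$, we claim that
$$|u_i^{(k)}|\lesssim U_i,\qquad|u_i^{(k)}-u_i|\lesssim\lambda_k^{q/2}U_i^{1-q/2}.\tag{6}$$

- Suppose the entry is kept. The second bound follows from (5). If $\bar u_i\le\lambda_k$, the error in (5) is at most $|\tilde u_i|/2$, so $|\tilde u_i|\le2|u_i|$. Otherwise the error is at most $7\bar u_i$. Either way the first bound holds.
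- Suppose the entry is zeroed. If $\lambda_k\le U_i$, use $|u_i|\le14\lambda_k+7\lambda_k^{q/2}U_i^{1-q/2}$. If $\lambda_k>U_i$, use $|u_i|\le U_i$.

The claim also holds for $u^{(0)}=0$, because $u_i^2\le12DW_i$ by Jensen's inequality.

*Averaging over columns.* Let $\phi_i(s,t)=|s-t|^q-|t|^q$. By (3) and (6), Lemma A.4 applies with $V_i\lesssim DL^{q-r}\,\mathbb EU_i^q$. Minkowski's inequality with exponent $q/(2-q)\ge1$, followed by Jensen's inequality with $0\le2-r\le p$, gives
$$\big(\mathbb EW_i^{q/(2-q)}\big)^{(2-q)/q}\le\sum_lP_{il}F_l^{2-r}\le\bar F_i^{2-r}.$$
Therefore
$$(\mathbb E\bar u_i^q)^{1/q}\le\big(L^{r-q}\bar F_i^{2-r}\big)^{1/(2-q)}\le\max\{L,\bar F_i\},$$
and so $\mathbb EU_i^q\lesssim\max\{L,\bar F_i\}^q$.

Take $\hat h_i=\max\{0,\|b_i\|_q^q+\hat z_i\}$. The error term in (2) is absorbed because $q-1\le q/2$ and $DL^{q-r}\gtrsim1$. ∎

### B.4 Nets for one level

As in [BLM89], we split the costs by magnitude. Let $\psi_1(t)=\min\{t,1\}^p$, and for $L\ge2$ let
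$$\psi_L(t)=\min\{t,L\}^p-\min\{t,L/2\}^p .$$
By (4), $f_i^p=\sum_L\psi_L(f_i)$. The function $\psi_L$ is $O(L^{p-1})$-Lipschitz. If $p\ge q$, it is also $O(L^{p-q})$-Lipschitz as a function of $t^q$.

Let $\mathcal G_L$ be the set of vectors $(\psi_L(f_i))_i$ over all queries $(X,\theta)$, with the norm $\|g\|=(\operatorname{avg}_ig_i^2)^{1/2}$. By (4), each $g\in\mathcal G_L$ has $O(N/L^p)$ nonzero entries, and $\|g\|\lesssim L^{p/2}$.

**Lemma B.3.** The set $\mathcal G_L$ contains a net of size $\exp(\tilde O(M))$ and radius $\tilde O(L^{p/2}\gamma)$, where
$$\gamma=\gamma(L,M)=\begin{cases}
(DL^{-r}/M)^{1/2}&q<2,\ p\ge q,\\
(D^{q/2}L^{-q}/M)^{1/2}+\sqrt D\,L^{-q}\beta_m&q\ge2,\ p\ge q,\\
(DL^{-r})^{1/2}M^{-1/q}&q\ge2,\ p<q.
\end{cases}$$

*Proof.* If $\gamma>1$, one point is a net, so assume $\gamma\le1$. Put $t_i=\max\{1,\bar F_i/L\}^{p/2}$. We first show that, for some $\Lambda=\tilde O(1)$, we can guess $\hat f\ge0$ at cost $\tilde O(M)$ with
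$$|\hat f_i^q-f_i^q|\le\Lambda\gamma t_iL^q\quad\text{if }p\ge q,\qquad\qquad|\hat f_i-f_i|\le\Lambda\gamma t_iL\quad\text{if }p<q.\tag{7}$$

*Case $q<2$.* This is Lemma B.2.

*Case $p,q\ge2$.* We have $\|x_j\|_2^2=\operatorname{avg}_lY_{lj}^2$. The triangle inequality in $\ell_{q/2}$ gives $\Psi(X)^{2/q}\le\operatorname{avg}_l\|y_l\|_q^2\le1$. Apply Lemma B.1 to the rows $(a_i,b_i)/\sqrt D$.

For $p<q$, part (b) gives (7). For $p\ge q$, part (a) gives error
$$\tilde O\Big(D^{q/2}/M+(D^{q/2}/M)^{1/2}F_i^{q/2}+\sqrt D\,\beta_m\Big)$$
in $f_i^q$. The three terms are at most $\gamma^2L^q$, $\gamma t_iL^q$ and $\gamma L^q$.

*Case $p<2\le q$.* Now $\Psi(X)$ may be large, so we first guess a better Euclidean structure. Let
$$\omega_l=(F_l/L)^{2-p}\,\mathbf 1[F_l>L],\qquad Q=I+\operatorname{avg}_l\omega_la_la_l^\top .$$
Note that $\omega_l\le(F_l/L)^p$, so $\operatorname{avg}_l\omega_l\le2L^{-p}$.

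Take $n_0=\lceil CDL^{-p}\log N\rceil$ independent matrices, each equal to $2a_la_l^\top/(n_0L^p)$ with probability $\omega_lL^p/(2N)$ and to $0$ otherwise. Let $\hat Q$ be $I$ plus their sum. For a large constant $C$, Fact 2.2 shows that some outcome has $\frac12Q\preceq\hat Q\preceq2Q$. All outcomes lie in a fixed list of size $(N+1)^{n_0}$. Since $\gamma\le1$ implies $DL^{-p}\le M$, we can guess such a $\hat Q$ at cost $\tilde O(M)$.

For all $x$ and $z$, Cauchy–Schwarz gives
$$\langle x,z\rangle^2=\big(\operatorname{avg}_l(a_l^\top x)(a_l^\top z)\big)^2\le z^\top Qz\cdot\operatorname{avg}_l\frac{(a_l^\top x)^2}{1+\omega_l}.$$
Taking $z=Q^{-1}x$ shows that the last average is at least $x^\top Q^{-1}x$. Use the triangle inequality in $\ell_{q/2}$ and the bound $1+\omega_l\ge(F_l/L)^{2-p}$ to get
$$\Psi(\hat Q^{-1/2}X)^{2/q}\le2\operatorname{avg}_l\frac{F_l^2}{1+\omega_l}\le4L^{2-p}=:c^2 .$$
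On the other hand,
$$\|\hat Q^{1/2}a_i\|_2^2\le2D\Big(1+\sum_lP_{il}\omega_l\Big)\le4Dt_i^2 .$$

The numbers $s_i=c\max\{\sqrt D,\|\hat Q^{1/2}a_i\|_2\}\ge1$ are determined by $\hat Q$. Apply Lemma B.1(b) to the rows $(c\hat Q^{1/2}a_i,\ b_i)/s_i$ and the query $\hat Q^{-1/2}X/c$. The residual norms are $f_i/s_i$. So the error in $f_i$ is $\tilde O(s_iM^{-1/q})=\tilde O(\gamma t_iL)$. This proves (7).

*From (7) to a net.* If $\Lambda\gamma>4^{-q}$, one point is again a net. Otherwise we guess the vector $(\psi_L(\hat f_i))_i$.

If $\bar F_i\le L/8$, then $L\ge8$, $t_i=1$ and $f_i\le L/4$. By (7), $\hat f_i\le L/2$, so $\psi_L(\hat f_i)=\psi_L(f_i)=0$.

For every other row, $t_i\lesssim(\bar F_i/L)^{p/2}$. The Lipschitz bounds give
$$|\psi_L(\hat f_i)-\psi_L(f_i)|\lesssim\Lambda\gamma t_iL^p\lesssim\Lambda\gamma L^{p/2}\bar F_i^{p/2}.$$
By (4), the error has norm $\tilde O(L^{p/2}\gamma)$. The remarks after Definition A.1 give the net. ∎

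### B.5 Chaining

*Proof of Theorem 3.2.* There are $O(\log N)$ levels, so we treat one level $L$. Let $M_L$ be the largest power of two not exceeding $\max\{1,N/L^p\}$. Since $L^p\lesssim D^\alpha\le N$, we have $M_L\asymp N/L^p$.

For $g\in\mathcal G_L$, let $g_M$ be a nearest point of the net in Lemma B.3. Summing over powers of two, write
$$g=g_1+\sum_{M<M_L}(g_{2M}-g_M)+(g-g_{M_L}).$$
For a finite set $\mathcal Z$,
$$\mathbb E\max_{z\in\mathcal Z}|\operatorname{avg}_i\sigma_iz_i|\le\max_{z\in\mathcal Z}\|z\|\sqrt{2\ln(2|\mathcal Z|)/N}.$$
We apply this to $g_1$ and to each increment. The last term has $O(N/L^p)$ nonzero entries, so by Cauchy–Schwarz it contributes $O(\sqrt{M_L/N}\,\|g-g_{M_L}\|)$. Hence
$$\mathbb E\sup_{g\in\mathcal G_L}|\operatorname{avg}_i\sigma_ig_i|\lessapprox\sqrt{D^\alpha/N}+\max_{M\le M_L}\sqrt{ML^p/N}\;\gamma(L,M).$$

Substitute $M\lesssim N/L^p$ and $\beta_m\le M^{-1/q}$. Up to a constant, the maximum is at most
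$$\begin{cases}
(DL^{p-r}/N)^{1/2}&q<2,\ p\ge q,\\
(D^{q/2}L^{p-q}/N)^{1/2}+(D^{q/2}L^{p-q^2}/N)^{1/q}&q\ge2,\ p\ge q,\\
(D^{q/2}/N)^{1/q}\,L^{p/q-r/2}&q\ge2,\ p<q.
\end{cases}$$
Each expression is $O(\eta)$ for $1\le L\lesssim D^{1/r}$. In the last case this uses $p/q\le r/2$, and for $q=2$ it uses $\kappa/2\le\alpha$.

Finally, if $p=q>2$, use $\beta_m\le m^{1/2-1/p}M^{-1/2}$ instead. The second term of the middle case is then replaced by $(Dm^{1-2/p}/N)^{1/2}$. ∎

## C Proofs of the lower bounds

As in [WY24], our instances pair nearly orthogonal rows of $A$ with standard basis vectors in $B$. We analyze them by comparing the queries $X$ and $-X$, which removes any need to control the coreset's weights.

We also use the classical bound $\operatorname{nnz}(S)\gtrsim d^{p/2}$ for $p>2$. It follows from Fact 2.5 by taking $B=0$ and letting $A$ embed $\ell_2^d$ into $\ell_p^n$.

### C.1 Two lemmas

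**Lemma C.1.** Let $q\ge2$ and $\varepsilon\le1/2$, and let each $b_i$ be a standard basis vector $e_{j(i)}$. Let $T$ be a set of rows that a strong coreset $S$ does not use, and let $t>0$. Suppose $Y=AX$ satisfies $Y_{i,j(i)}=t\,\mathbf 1[i\in T]$ for all $i$. Then
$$t\sum_{i\in T}\|y_i+b_i\|_q^{p-q}\lesssim\varepsilon\|Y-B\|_{p,q}^p .$$

*Proof.* Rows outside $T$ have the same cost at $X$ and at $-X$, so $S$ gives the two queries equal cost. Thus $\|Y+B\|_{p,q}^p-\|Y-B\|_{p,q}^p\le4\varepsilon\|Y-B\|_{p,q}^p$. For $i\in T$,
$$\|y_i+b_i\|_q^q-\|y_i-b_i\|_q^q=(1+t)^q-|1-t|^q\ge4t .$$
Now apply $h^c-k^c\ge\min\{1,c\}\,h^{c-1}(h-k)$, valid for $h>k\ge0$, with $c=p/q$. ∎

**Lemma C.2.** Let $s\ge2$, $1\le k\le d$ and $n=gk$. There is $A\in\mathbb R^{n\times d}$, made of $g$ blocks of $k$ orthonormal rows, with $\|Ax\|_s\le C_s(1+n^{1/s}/\sqrt d)\|x\|_2$ for all $x$.

*Proof.* Let $G$ be a standard Gaussian $n\times d$ matrix, and write its blocks as $G_j=(G_jG_j^\top)^{1/2}A_j$. Each $A_j$ has orthonormal rows. By rotation invariance, $A_j$ is independent of $G_jG_j^\top$, and $\mathbb E(G_jG_j^\top)^{1/2}=cI$ for a scalar $c$.

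We have $\|G_j\|_F^2\le\|G_j\|_{\rm op}\operatorname{tr}(G_jG_j^\top)^{1/2}$. Cauchy–Schwarz then gives
$$ck\ge(\mathbb E\|G_j\|_F)^2/\mathbb E\|G_j\|_{\rm op}\gtrsim k\sqrt d.$$
Since $\mathbb E[G\mid A]=cA$, Jensen's inequality and Chevet's inequality [LT91] give
$$c\,\mathbb E\|A\|_{2\to s}\le\mathbb E\|G\|_{2\to s}\le\sqrt d+O(\sqrt s\,n^{1/s}).\qquad∎$$

### C.2 The level $L=1$

*Proof of Theorem 4.1.* Let $t=K\varepsilon\le1/2$ for a large constant $K$. If $m\ge d^{q/2}t^{-q}$, decrease $m$ to $\lfloor d^{q/2}t^{-q}\rfloor$, leaving the other responses zero, and put $k=1$. Otherwise put $k=\lfloor dm^{-2/q}t^{-2}\rfloor$, which lies in $[1,d]$ because $m\ge t^{-q}$. In both cases $n=mk$ has the order claimed in the theorem, and
$$n\ge d^{q/2},\qquad m^{1/q}\,t\sqrt{k/d}\le1 .$$
If $n<d^{p/2}$, then $p>q$ and the classical bound suffices. So assume $n\ge d^{s/2}$, where $s=\max\{p,q\}$.

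Take $A$ from Lemma C.2 with $m$ blocks, and let $b_i=e_j$ for the rows of block $j$. Suppose that a strong coreset omits a set $T$ of at least $n/2$ rows. Let $x_j$ be $t$ times the sum of the omitted rows of block $j$. By orthonormality, $X$ satisfies the hypothesis of Lemma C.1, and $\|x_j\|_2\le t\sqrt k$. Minkowski's inequality gives
$$\|AX\|_{s,q}\le\Big(\sum_j\|Ax_j\|_s^q\Big)^{1/q}\lesssim n^{1/s}m^{1/q}\,t\sqrt{k/d}\le n^{1/s}.$$

Hence $\|AX-B\|_{p,q}^p\lesssim n$. By Markov's inequality, at least $n/4$ rows of $T$ have $1\le\|y_i+b_i\|_q\le O(1)$. Lemma C.1 now gives $tn\lesssim\varepsilon n$, with a constant independent of $K$. This is false for large $K$, so every strong coreset has more than $n/2$ rows. ∎

### C.3 The level $L=\sqrt d$

*Proof of Theorem 4.2.* For a large constant $K$, let
$$t=K\varepsilon d^{q/2},\qquad k=\lfloor d^{q/2}t^{-q}\rfloor=\big\lfloor(K\varepsilon)^{-q}d^{(q-q^2)/2}\big\rfloor,\qquad g=\lceil d^{p/2}\rceil .$$
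If $k=0$, the claimed bound is $O(d^{p/2})$ and is classical. Otherwise $n=gk$ has the claimed order.

Lemma C.2, with blocks of one row, gives unit vectors $z_1,\dots,z_g$ with $\sum_c|\langle z_c,x\rangle|^p\lesssim\|x\|_2^p$. Let $A$ consist of $k$ copies of each $z_c$, and let $B=I_n$.

A strong coreset with at most $n/2$ rows omits a set $T$ of at least $k/2$ copies of some $z_c$. Put $x_j=tz_c$ for $j\in T$ and $x_j=0$ otherwise. Then Lemma C.1 applies, and
$$\|y_i\|_q=t|T|^{1/q}|\langle a_i,z_c\rangle|\asymp\sqrt d\,|\langle a_i,z_c\rangle| .$$
So $\|Y-B\|_{p,q}^p\lesssim n+kd^{p/2}\lesssim kd^{p/2}$, while $\|y_i+b_i\|_q\gtrsim\sqrt d$ for $i\in T$. Lemma C.1 gives
$$K\varepsilon\,kd^{p/2}=tk\,d^{(p-q)/2}\lesssim\varepsilon\,kd^{p/2},$$
with a constant independent of $K$. This is false for large $K$. ∎
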